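\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLm}{\mathrm{KL}_{\mathrm{mean}}}
\newcommand{\KLc}{\mathrm{KL}_{\mathrm{cov}}}
\newcommand{\KLv}{\mathrm{KL}_{\mathrm{var}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An elementary solution of the generative model\\ with a linear, one-step denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halder used deterministic equivalence to compute the variance part of the
Kullback--Leibler divergence for a one-step linear diffusion model trained on
isotropic Gaussian data. We obtain this quantity by expanding one square and
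regressing one column of a Gaussian matrix on the others. The result is exact
at finite sample size and at every noise scale, and one computation covers both
sides of the threshold where sample size equals dimension. It also shows that
three coefficients in the published theorem are incorrect. We prove the theorem
with the correct coefficients and recover its two qualitative consequences.
\end{abstract}

\section{Introduction}

A diffusion model produces samples by undoing, in many small steps, the noise
added to its training data \cite{sohl,song,ho}. How well a single step can be
learned from $n$ examples in dimension $d$ is therefore a basic question.
Halder \cite{halder} posed it for an affine denoiser and isotropic Gaussian
data. Theorem~1 of that paper bounds the Kullback--Leibler divergence from below
by a variance term $\KLv$. It then gives the mean of $\KLv$, to second order in
the noise scale, as $n\to\infty$ with $\alpha=d/n\ne1$ fixed. The derivation
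uses the $S$-transform, a self-consistent equation for a renormalized ridge, and
a long table of derivatives of resolvent traces. We show that the moments of a
$\chi^2$ variable are enough.

\subsection{Our contributions}
\begin{enumerate}
\item We give a short, self-contained proof of a closed formula for the mean of
$\KLv$ at finite $n,d$ and arbitrary noise scale. It needs no ridge, no free
probability and no limiting spectral law, and it treats $\alpha<1$ and
$\alpha>1$ together. The whole proof is in Appendices \ref{appA} and \ref{appB}.
\item The theorem of \cite{halder} cannot be proved exactly as printed. Its
second-order coefficient for $\alpha<1$, and its first- and second-order
coefficients for $\alpha>1$, are incorrect. We prove the corrected statement
under the same hypotheses and for the same range of $\alpha$.
Section~\ref{sec3} traces the entire difference to two omitted terms.
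\item In \cite{halder} the lower bound is derived after a logarithm has been
truncated, and Theorem~\ref{main} includes it in that sense. As a supplement,
Appendix~\ref{appC} shows that for the untruncated divergence the bound holds in
mean to first order in the noise scale, but is false in general.
\end{enumerate}

\subsection{Related works}

The model, the quantity $\KLv$ and the conclusions of Lemmas \ref{mono} and
\ref{floor} are due to Halder \cite{halder}. We know of no other proof of the
theorem. Related linear denoisers have been studied in the proportional limit in
\cite{merger,wang,ghane}. The first two of these papers use the replica method
and deterministic equivalence, respectively. They average the training loss over
the noise, whereas here each example is noised once.

Our tools are classical. The $\chi^2$ ratio in Lemma~\ref{mom} is Hotelling's
\cite{hotelling}. Exact risks for least squares with Gaussian design were found
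by Breiman and Freedman \cite{bf} and, beyond the interpolation threshold, by
Belkin, Hsu and Xu \cite{bhx}, whose splitting of the estimator into a
projection and a noise term we use. The fourth moments in Lemma~\ref{mom} amount
to known moments of inverse Wishart matrices \cite{vonrosen,cook}. The same
moments are used to analyse randomized matrix algorithms \cite{tw,hutch}. We
prove them directly. The expansion in principal minors in Appendix~\ref{appC}
follows \cite{bz,bcg}. What is new here is the reduction of Halder's theorem to
these elementary facts, together with the resulting formula and corrections.

\section{The generative model and its linear denoiser}\label{sec2}

Let $\rho=\N(\mu,\sigma^2I_d)$ be the sampling distribution. Fix a diffusion
time $T>0$ and a noise scale $\lambda=\hat\lambda\sigma^2e^{-2T}>0$, and put
\[
\Delta_T=\lambda(1-e^{-2T}),\quad \varepsilon=\hat\lambda(1-e^{-2T}),\quad
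\mu_X=e^{-T}\mu,\quad
\sigma_X^2=e^{-2T}\sigma^2+\Delta_T=e^{-2T}\sigma^2(1+\varepsilon).
\]
The training set consists of $n\ge2$ independent pairs $(X_k,Y_k)$, and
$\av{\cdot}$ denotes expectation. Two laws for a pair occur in \cite{halder}. In
both, $Z_k\sim\N(0,I_d)$ is independent of the variable drawn first:
\begin{align}
X_k&\sim\N(\mu_X,\sigma_X^2I_d), & Y_k&=e^{T}X_k+\sqrt{\Delta_T}\,Z_k;\tag{R}\\
Y_k&\sim\rho, & X_k&=e^{-T}Y_k+\sqrt{\Delta_T}\,Z_k.\tag{N}
\end{align}
The published formulas are derived for the regression law (R), which serves as a
substitute for the noising law (N). We treat both, through two constants:
\begin{equation}\label{ab}
(a,b)=\big(1+\varepsilon,\ e^{-2T}\varepsilon\big)\ \text{ for (R)},\qquad
(a,b)=\Big(\frac1{1+\varepsilon},\ \frac{\varepsilon}{1+\varepsilon}\Big)\ \text{ for (N)}.
\end{equation}

Let $\hat X,\hat Y$ be the sample means, and let $x,y$ be the $n\times d$
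matrices with rows $X_k-\hat X$ and $Y_k-\hat Y$. The denoiser
$X\mapsto\hat\theta_0+\hat\theta_1X$ is the ridgeless least squares fit
\[
\hat\theta_1^\top=\lim_{\hat R\downarrow0}(x^\top x+n\hat R)^{-1}x^\top y=x^+y,
\qquad \hat\theta_0=\hat Y-\hat\theta_1\hat X,
\]
where $x^+$ is the pseudoinverse. It maps $\N(\mu_X,\sigma_X^2I_d)$ to the
generated distribution\footnote{In \cite{halder} the covariance is written with
$\hat\theta_1^\top\hat\theta_1$. The eigenvalues are the same, so the quantities
in \eqref{kl} and \eqref{klv} are too.}
\[
\rho_G=\N(\hat\mu_G,\sigma^2S),\qquad
\hat\mu_G=\hat\theta_0+\hat\theta_1\mu_X,\qquad
S=\frac{\sigma_X^2}{\sigma^2}\,\hat\theta_1\hat\theta_1^\top .
\]
The divergence computed in \cite{halder} is
$\KL=\int\rho_G\log(\rho_G/\rho)$. For two Gaussians it equals
\begin{equation}\label{kl}
\KL=\KLm+\KLc,\qquad \KLm=\frac{|\hat\mu_G-\mu|^2}{2\sigma^2},\qquad
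\KLc=\frac12\Tr(S-I-\log S),
\end{equation}
with $\KLc=\infty$ if $S$ is singular. The logarithm is then replaced by its
quadratic Taylor polynomial at $I$, which gives
\begin{equation}\label{klv}
\KL^{(2)}=\KLm+\KLv,\qquad \KLv=\frac14\Tr\big((S-I)^2\big).
\end{equation}
One symbol is used there for $\KL$ and $\KL^{(2)}$. We keep them apart.

\subsection*{Effect of sample size, diffusion time and noise scale}

\begin{theorem}\label{main}
Let the training pairs follow (R) or (N), with $a,b$ as in \eqref{ab}.
\begin{enumerate}
\item[(i)] For every training set, $\KL\ge\KLc$ and $\KL^{(2)}\ge\KLv$.
\item[(ii)] Let $r=\min(n-1,d)$ and $g=|n-1-d|$. If $g\ge4$, then
\begin{equation}\label{exact}
\begin{aligned}
4\av{\KLv}={}&d-r+r(a-1)^2+\frac{2br}{g-1}\big(a(d+r+1)-d\big)\\
&+\frac{b^2dr}{(g-1)(g-3)}\Big(r+2+\frac{(d-1)(r+g-1)}{g}\Big).
\end{aligned}
\end{equation}
\item[(iii)] Let $n\to\infty$ with $d/n\to\alpha\in(0,\infty)\setminus\{1\}$.
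Put $p=\min(1,1/\alpha)$ and $u=\min(1,\alpha)/|1-\alpha|$. Then
$\av{\KLv}/d\to L$, where
\begin{equation}\label{limit}
4L=1-p+p(a-1)^2+2bu\big(a(1+p)-1\big)+b^2u^2\Big(1+\frac{1+u}{p}\Big).
\end{equation}
In particular, under (R), where $b=\hat\lambda e^{-4T}(e^{2T}-1)$, we have for
$\alpha<1$
\begin{equation}\label{th1}
L=\frac{\alpha b}{2(1-\alpha)}+\frac{b^2}{4(1-\alpha)^3}
\Big(\alpha^2(2-\alpha)+(1-\alpha)^3e^{4T}+4\alpha(1-\alpha)^2e^{2T}\Big),
\end{equation}
and for $\alpha>1$
\begin{equation}\label{th2}
\begin{aligned}
L={}&\frac{\alpha-1}{4\alpha}+\frac{b}{2\alpha(\alpha-1)}\\
&+\frac{b^2}{4\alpha(\alpha-1)^3}
\Big(\alpha(\alpha^2+\alpha-1)+(\alpha-1)^3e^{4T}+2(\alpha+1)(\alpha-1)^2e^{2T}\Big).
\end{aligned}
\end{equation}
\item[(iv)] Under (N), the limit \eqref{limit} is unchanged if the sampler uses,
as in Section~2 of \cite{halder}, the estimates $e^{-T}\hat Y$ and
$\frac{e^{-2T}}{nd}\sum_k|Y_k-\hat Y|^2+\Delta_T$ in place of $\mu_X$ and
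$\sigma_X^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

Formulas \eqref{th1} and \eqref{th2} have no $O(\hat\lambda^3)$ remainder and do
not need $\hat\lambda$ to be small. The two consequences drawn in \cite{halder}
remain true.

\begin{lemma}\label{mono}
For $n>d$, the limit $L$ decreases strictly as $n/d$ grows. This holds always
under (R), and for $\varepsilon\le1$ under (N).
\end{lemma}
\begin{proof}
Here $4L=(a-1)^2+2b(2a-1)u+b^2u^2(2+u)$, with $a\ge\frac12$ and
$u=\alpha/(1-\alpha)$.
\end{proof}

\begin{lemma}\label{floor}
As $n/d\to\infty$, $L$ tends to $\lambda^2e^{4T}(1-e^{-2T})^2/(4\sigma^4)$ under
(R), and to $(1+\varepsilon)^{-2}$ times this value under (N).
\end{lemma}
\begin{proof}
As $u\to0$ the preceding formula gives $L\to(a-1)^2/4$.
\end{proof}

\section{Comparison with the published formulas}\label{sec3}

In the notation of \eqref{limit}, with the constants of (R), the two formulas in
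Theorem~1 of \cite{halder} both read $\av{\KLv}/d=L_0+O(\hat\lambda^3)$, where
\[
4L_0=1-p+p(a-1)^2+2bu(2a-1)+b^2u^2\,\frac{1+u}{p}.
\]
Hence
\begin{equation}\label{diff}
L-L_0=\tfrac14b^2u^2-\tfrac12abu(1-p),
\end{equation}
which is not $O(\hat\lambda^3)$. Both terms arise in the evaluation of
$\Tr\av{\hat\Sigma_{\theta_1}^2}$ in Appendix~C of \cite{halder}. To describe
them we use the decomposition
$(\sigma_X/\sigma)\hat\theta_1^\top=\sqrt a\,P+\sqrt b\,F$ from \eqref{M}. Here
$P$ projects onto the row space of $x$, and $F$, with columns $f_i$, is linear
in the noise.

The part quartic in the noise is $b^2\sum_{i,j}(f_i\cdot f_j)^2$. Its $d$
diagonal terms are of order $1$ and its $d(d-1)$ other terms are of order $1/d$,
so both groups matter. The single contraction retained in \cite{halder} accounts
only for the second group. This explains the first term of \eqref{diff}. As a
check, when $\alpha$ is small $\sqrt n\,F$ is close to a square matrix $\Gamma$
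of independent standard normals, for which
$\av{\Tr((\Gamma^\top\Gamma)^2)}=d^2(2d+1)$. The factor $2$ agrees with
$\alpha^2(2-\alpha)$ in \eqref{th1}, where \cite{halder} has $\alpha^2$.

The part of $(\sigma_X/\sigma)^2\hat\theta_1^\top\hat\theta_1$ linear in the
noise is $\sqrt{ab}\,(FP+PF^\top)$. It is squared in \cite{halder} as if $P$
were $I$, because a term containing $\hat R(x^\top x/n+\hat R)^{-1}$ is left out.
For every $\hat R>0$ that matrix is the identity on the kernel of $x$, so it
cannot be neglected when $\alpha>1$. This explains the second term of
\eqref{diff}.

Passing to (N) does not restore the printed formulas. By \eqref{limit}, the
first-order term of $L$ is $\frac12up\,\varepsilon$ under (N) and
$\frac12up\,e^{-2T}\varepsilon$ under (R). So the two laws already differ at
first order, by the factor $e^{2T}$.

\appendix

\section{Moments of Gaussian regression coefficients}\label{appA}

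A random vector or matrix is called \emph{standard} if its entries are
independent $\N(0,1)$ variables. Recall that $Q\sim\chi^2_k$ has $\av Q=k$ and
$\av{Q^2}=k(k+2)$. For $k>4$ it also has $\av{Q^{-1}}=1/(k-2)$ and
$\av{Q^{-2}}=1/((k-2)(k-4))$.

\begin{lemma}\label{mom}
Let $G\in\mathbb R^{m\times d}$ and $h,h'\in\mathbb R^m$ be independent and
standard. Put $r=\min(m,d)$, $g=|m-d|$, $f=G^+h$ and $f'=G^+h'$. Then $|f|^2$ is
distributed as a ratio $\chi^2_r/\chi^2_{g+1}$ of independent variables. If
$g\ge4$, then
\[
\av{|f|^2}=\frac r{g-1},\qquad
\av{|f|^4}=\frac{r(r+2)}{(g-1)(g-3)},\qquad
\av{(f\cdot f')^2}=\frac{r(r+g-1)}{g(g-1)(g-3)}.
\]
\end{lemma}

\begin{proof}
Let $A$ be whichever of $G,G^\top$ has size $(r+g)\times r$, and let
$C=(A^\top A)^{-1}$. The eigenvalues of $C$ are the nonzero eigenvalues of
$(G^+)^\top G^+$. So $(|f|^2,f\cdot f')$ has the law of
$(w^\top Cw,w^\top Cw')$, where $w,w'\in\mathbb R^r$ are standard and
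independent of each other and of $A$.

Write $A=(v\ \ B)$ and regress the first column on the rest: $v=B\beta+q$ with
$\beta=B^+v$. (If $r=1$, then $\beta$ is empty.) Given $B$, the residual $q$ is
the projection of $v$ onto a space of dimension $g+1$, and $\beta$ depends only
on the complementary projection. So $|q|^2\sim\chi^2_{g+1}$ is independent of
$\beta$. From $A\binom{1}{-\beta}=q$ and $A^\top q=|q|^2e_1$ we get
\begin{equation}\label{col}
Ce_1=\frac1{|q|^2}\binom{1}{-\beta}.
\end{equation}
The law of $C$ is invariant under orthogonal conjugation. Hence $w^\top Cw$ has
the law of $|w|^2C_{11}=|w|^2/|q|^2$. This proves the claim about $|f|^2$, and
with it the first two moments.

Apply that claim to $\beta=B^+v$. It gives
$|\beta|^2\sim\chi^2_{r-1}/\chi^2_{g+2}$, with mean $(r-1)/g$. By \eqref{col},
\[
\av{(f\cdot f')^2}=\av{\Tr C^2}=r\av{|Ce_1|^2}
=\frac{r}{(g-1)(g-3)}\Big(1+\frac{r-1}g\Big).\qedhere
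\]
\end{proof}

\section{Generalization error from Gaussian regression}\label{appB}

We now prove Theorem~\ref{main}. Part (i) follows from \eqref{kl}, \eqref{klv}
and $\KLm\ge0$. Below, $\|\cdot\|$ is the Frobenius norm.

\subsection*{Normal form}

Put $\xi_k=(X_k-\mu_X)/\sigma_X$ and $\eta_k=(Y_k-\mu)/\sigma$. Then
\[
\eta_k=\sqrt a\,\xi_k+\sqrt b\,\zeta_k,\qquad
\xi_k,\zeta_k\ \text{independent and standard}.
\]
Under (R) this is the definition. Under (N) it holds because $\xi_k,\eta_k$ are
standard and jointly Gaussian, with cross-covariance
$(e^{-T}\sigma/\sigma_X)I=\sqrt a\,I$, and $b=1-a$.

Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of
$(1,\dots,1)^\perp$. Centering is multiplication by $UU^\top$, and $U^\top$ maps
standard matrices to standard matrices. So $x=\sigma_XUG$ and
$y=\sigma U(\sqrt a\,G+\sqrt b\,H)$, with $G,H\in\mathbb R^{(n-1)\times d}$
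independent and standard. Since $(UG)^+=G^+U^\top$,
\begin{equation}\label{M}
M:=\frac{\sigma_X}{\sigma}\,\hat\theta_1^\top=\sqrt a\,P+\sqrt b\,F,\qquad
P=G^+G,\quad F=G^+H.
\end{equation}
Here $P$ is an orthogonal projection, almost surely of rank $r$, and $PF=F$. As
$S=M^\top M$,
\begin{equation}\label{key}
S-I=(aP-I)+\sqrt{ab}\,(F+F^\top)+b\,F^\top F .
\end{equation}

\subsection*{Expanding the square}

Write $\av{\cdot}_G$ for expectation given $G$. Given $G$, the columns
$f_1,\dots,f_d$ of $F$ are independent with law $\N(0,K)$, where
$K=G^+(G^+)^\top$. Thus $\av{F_{ij}F_{kl}}_G=K_{ik}\delta_{jl}$. With
$\tau=\Tr K=\av{|f_1|^2}_G$, this gives
\[
\av{F^\top F}_G=\tau I,\qquad
\av{\|F+F^\top\|^2}_G=2\av{\Tr F^\top F+\Tr F^2}_G=2(d+1)\tau .
\]
Take the mean squared norm of \eqref{key}. The middle term is odd in $H$ and the
other two are even, so the cross terms containing it vanish. What remains is
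\[
4\av{\KLv}=\underbrace{d-r+r(a-1)^2}_{\|aP-I\|^2}
+2ab(d+1)\av\tau+2b(ar-d)\av\tau
+b^2\underbrace{\big(d\av{|f_1|^4}+d(d-1)\av{(f_1\cdot f_2)^2}\big)}_{\av{\|F^\top F\|^2}} .
\]
Since $\av\tau=\av{|f_1|^2}$, the three moments of Lemma~\ref{mom} turn this
into \eqref{exact}. This proves (ii).

In the proportional limit $r/d\to p$ and $r/g\to u$, so dividing \eqref{exact}
by $d$ gives \eqref{limit}. Under (R) we have $a=1+e^{2T}b$. Substituting
$(p,u)=(1,\frac\alpha{1-\alpha})$ gives \eqref{th1}, and substituting
$(p,u)=(\frac1\alpha,\frac1{\alpha-1})$ gives \eqref{th2}. This proves (iii).

\subsection*{Estimated input variance}

The input mean does not enter $\KLv$. Estimating the input variance replaces $S$
by $\kappa S$, where
\[
\kappa-1=\frac1{1+\varepsilon}\Big(\frac{Q}{nd}-1\Big),\qquad
Q=\frac{\|y\|^2}{\sigma^2}\sim\chi^2_{(n-1)d}.
\]
In the proportional limit $\kappa-1$ is $O(1/d)$ in $L^4$. Also
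$\|S\|\le\|M\|^2\le2ad+2b\sum_i|f_i|^2$ is $O(d)$ in $L^4$, because the fourth
moment of $\chi^2_r/\chi^2_{g+1}$ stays bounded. By Cauchy--Schwarz,
$\|\kappa S-S\|$ is $O(1)$ in $L^2$. By (iii), $\|S-I\|$ is $O(\sqrt d)$ in
$L^2$. So $\av{\KLv}$ changes by $O(\sqrt d)=o(d)$, which proves (iv). \qed

\section{The untruncated divergence}\label{appC}

This appendix is not used in the proof of Theorem~\ref{main}. It asks whether
the quadratic quantity $\KLv$ also bounds the exact divergence \eqref{kl}. For
$\alpha>1$ it does, since $S$ is singular and $\KL=\infty$.

\begin{proposition}
Let $n\to\infty$ with $d/n\to\alpha\in(0,1)$, under (R) or (N).
\begin{enumerate}
\item[(a)] If $bu\le a$, then
$\liminf\av{\KL}/d\ge\frac12(a-1-\log a+bu)$. The right side is
$L+O(\hat\lambda^2)$.
\item[(b)] For any fixed $T$ and $\hat\lambda$, and all $\alpha$ close enough to
$1$, we have $\limsup\av{\KL}/d<L$.
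\end{enumerate}
\end{proposition}

\begin{proof}
Here $P=I$, and \eqref{key} gives $\av{\Tr S}/d\to a+bu$. The main task is to
bound $\av{\log\det S}$.

(a) With $t=\sqrt{b/a}$ we have $\det S=a^d\det(I+tF)^2$. Expand
$\det(I+tF)=\sum_Jt^{|J|}\det F_{JJ}$ over subsets $J\subseteq\{1,\dots,d\}$.
Given $G$, two distinct minors are orthogonal, as one sees by changing the sign
of a column that occurs in only one of them. Moreover $F_{JJ}$ is
$K_{JJ}^{1/2}$ times a standard matrix, so
$\av{(\det F_{JJ})^2}_G=|J|!\det K_{JJ}\le|J|!\prod_{j\in J}K_{jj}$. Therefore
\[
\av{\det(I+tF)^2}_G\le\sum_{k=0}^d(t^2\tau)^k\le(d+1)\max(1,t^2\tau)^d .
\]
By Lemma~\ref{mom}, $|f_1|^2\to u$ in $L^2$, and hence its conditional mean
$\tau$ does too. Since $t^2u\le1$, Jensen's inequality given $G$ yields
$\av{\log\det S}\le d\log a+o(d)$. The bound follows from \eqref{kl}. Both the
bound and $L$ equal $bu/2+O(\hat\lambda^2)$.

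(b) We have $(\hat\mu_G-\mu)/\sigma=\bar\eta-M^\top\bar\xi$, where the sample
means $\bar\xi,\bar\eta$ are independent of $M$. Hence
$\av{\KLm}\le((a+b)d+\av{\Tr S})/n=O(1)$.

If $\omega$ is a centered normal variable and $c$ is a constant, then
$|c+\omega|$ is stochastically at least $|\omega|$. The determinant is linear in
each column. So, given $G$ and the other columns, deleting $\sqrt a\,e_i$ from
the $i$th column cannot increase the mean of $\log|\det|$. Doing this to each
column of $M$ in turn gives
\[
\av{\log\det S}\ge d\log b+\av{\log(\det F)^2}
=d\log b+\sum_{k=1}^d\av{\log\chi^2_k}-\av{\log\det G^\top G}.
\]
The equality uses $F=(G^\top G)^{-1/2}\Gamma$ with $\Gamma$ standard, and
Gram--Schmidt for $\Gamma$. By concavity,
$\av{\log\chi^2_k}\ge\log k+\av{\log\chi^2_1}$ and
$\av{\log\det G^\top G}\le d\log n$. Thus
$\av{\log\det S}\ge d(\log(bd/n)-c_0)$ for an absolute constant $c_0$, and
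\[
\limsup\av{\KL}/d\le\tfrac12\big(a+bu-\log(b\alpha)+c_0\big).
\]
As $\alpha\uparrow1$ this grows linearly in $u$, while $L\sim b^2u^3/4$.
\end{proof}

If the two arguments of the divergence are exchanged, the bound holds in mean
for a trivial reason. For $\alpha<1$, $(S^{-1})_{11}$ is the inverse squared
distance from the first column of $M$ to the span of the others. Conditionally,
this distance is the modulus of a nondegenerate normal variable, so
$\av{\Tr S^{-1}}=\infty$. Since $1/s+\log s\ge1/(2s)$ for $s>0$, the quantity
$\int\rho\log(\rho/\rho_G)\ge\frac12\Tr(S^{-1}-I+\log S)$ has infinite mean.

\end{document}
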